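# Complexity Analysis for Performance Metrics in Multi-Label Classification: The Case of Losses That Count Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-label classification (MLC), a prediction that is optimal for one loss can be poor for another. The usual remedy is to estimate the joint label distribution and then minimize the expected loss. This step is easy for the Hamming and the subset 0/1 loss. We determine for which other losses it is feasible, among those that are nondecreasing functions $f$ of the number of wrong labels. The task is to attain regret $\varepsilon$ from samples of a distribution on $m$ labels. We assume that $f$ is efficiently computable with values in $[0,1]$, and for the lower bounds we assume a randomized, almost-everywhere form of the exponential time hypothesis. For concave $f$, time polynomial in $m$ and $1/\varepsilon$ is possible if and only if the second differences of $f$ decay exponentially with the distance from the nearer end of $\{0,\dots,m\}$, up to a factor polynomial in $m$. Without concavity, we characterize the losses for which quasi-polynomial time is possible. As a consequence, two standard families that interpolate between Hamming and subset 0/1 loss are tractable at one end point and on a range near the other, but not in between.

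## 1 Introduction

In *multi-label classification* (MLC), a prediction is a subset of $m$ labels, and there are many reasonable ways to score it. Dembczyński, Waegeman, Cheng and Hüllermeier [1] showed that the choice matters: the risk minimizer of the Hamming loss can have a large regret for the subset 0/1 loss, and conversely. They also suggested a way to serve any loss with one model. Their method LP+ estimates the conditional joint distribution of the labels and returns a prediction of minimal expected loss. Probabilistic classifier chains [2] follow the same principle.

This approach ends with a minimization over $2^m$ predictions. For the two losses studied in [1], it amounts to finding the marginal modes or the joint mode. Both losses are rather extreme, however, and intermediate ones have been proposed [3,4]. It is therefore natural to ask for which losses the minimization can be carried out.

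In this paper, we study this question for *counting losses*, which charge $f(d)\in[0,1]$ for $d$ wrong labels. The function $f$ is nondecreasing and may depend on $m$ in any efficiently computable way. The goal is to attain regret $\varepsilon$, given samples from the label distribution. Under the form of the exponential time hypothesis stated in Section 2.3, we prove two dichotomies.

- **Concave losses (Theorem 1).** Time polynomial in $m$ and $1/\varepsilon$ is possible if and only if, for some constant $C$ and all $m$ and $t$,
$$2f(t)-f(t-1)-f(t+1)\le m^C\,2^{-\min(t,\,m-t)/C}.$$
- **All counting losses (Theorem 2).** Quasi-polynomial time is possible if and only if, for every $m$ and $\varepsilon$, one of two conditions holds up to an error $\varepsilon$, with $D$ polylogarithmic in $m/\varepsilon$. The first is that the second differences of $f$ with step two vanish between $D$ and $m-D$, as for the Hamming loss. The second is that $D$ mistakes cost at least as much as a random guess, as for the subset 0/1 loss.

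The two losses were chosen in [1] as representatives of two types of loss. The second dichotomy gives this choice a computational meaning: among counting losses, they illustrate the only two reasons for quasi-polynomial tractability.

Earlier work has mostly treated losses one at a time. The F-measure can be maximized in polynomial time [5], the Jaccard median is NP-hard [6], and inference procedures for several other losses are collected in [7]. Closest to our lower bounds, Chen, Hermelin and Sorge [8] prove NP-hardness for $f(d)=d^\alpha$ with any fixed rational $\alpha>1$. Gillenwater et al. [9] study approximation ratios for submodular functions of the set of mistakes. The dimension of convex surrogates [10,11] measures a different resource and does not account for the cost of decoding.

Closest to our main algorithm is the work of Marx [12], who enumerates majority vectors at average distance $s$ from given strings in time $s^{O(s)}$ times a polynomial; see also [13]. In our setting $s$ is logarithmic, so polynomial time requires a bound of the form $2^{O(s)}$. We prove such a bound and extend it to losses with an additional Hamming component.

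Section 2 fixes the setting. Section 3 contains the algorithms, the reductions and the two dichotomies. Section 4 applies them to concrete losses, and Section 5 concludes.

## 2 Multi-Label Classification

This section defines the computational problem and the two parameters of a loss that govern its difficulty. Throughout, $m\ge2$, $\varepsilon\in(0,1/2]$, and logarithms are binary. We write $B_j$ for the number of heads in $j$ fair coin tosses, and $u_+=\max(u,0)$.

### 2.1 Problem Statement

Let $\mathcal Y=\{0,1\}^m$. We denote the Hamming distance by $d(y,h)$, the number of ones in $y$ by $|y|$, and the complement of $y$ by $\bar y$. As in [1], we fix an instance and consider the conditional distribution $p$ of its label vector $Y$. The risk of a prediction $h\in\mathcal Y$ is
$$R_p(h)=\mathbb E_p\, f(d(Y,h)),$$
and its regret is $R_p(h)-\min_{h'}R_p(h')$. An algorithm *attains regret $\varepsilon$* if, for every $p$, it uses independent draws from $p$ to return a prediction of regret at most $\varepsilon$ with probability at least $2/3$.

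If $p$ is a fitted model, this is the prediction step of a method such as LP+. If $p$ is the true distribution, it is the learning problem on an instance space with one point. Lower bounds therefore apply to all learning methods.

It makes little difference whether $p$ is given by samples or by a table. Let $\hat p$ be the empirical distribution of
$$n=\lceil 8(m+2)/\varepsilon^2\rceil \tag{1}$$
draws. By Hoeffding's inequality and a union bound, $|R_{\hat p}(h)-R_p(h)|\le\varepsilon/4$ holds for all $h$ with probability at least $2/3$. Hence it suffices to find a prediction of regret $\varepsilon/2$ for the table $\hat p$. For the same reason, our lower bounds also apply to algorithms that receive a table.

### 2.2 Loss Functions

A *counting loss* is a nondecreasing function $f:\{0,\dots,m\}\to[0,1]$. The Hamming loss is $d/m$, and the subset 0/1 loss is $\min(d,1)$. Both are concave, and every concave counting loss with $f(0)=0$ and $f(m)=1$ lies between them.

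Let $\langle t\rangle=\min(t,m-t)$. The *curvature* of $f$ is
$$c(t)=2f(t)-f(t-1)-f(t+1),\qquad 1\le t\le m-1,$$
so $f$ is concave exactly when $c\ge0$. The *depth* of $f$ at accuracy $\varepsilon$ is
$$D_f(\varepsilon)=\max\{\langle t\rangle:\ |c(t)|>\varepsilon\},$$
with $\max\emptyset=0$. It is $0$ for the Hamming loss and $1$ for the subset 0/1 loss.

Non-concave losses need a second parameter. For $2\le t\le m-2$, let
$$\bar c(t)=2f(t)-f(t-2)-f(t+2).$$
The *effective depth* $\Delta_f(\varepsilon)$ is the least integer $D\ge0$ for which at least one of the following holds:

- **(H)** $|\bar c(t)|\le\varepsilon$ whenever $\langle t\rangle\ge D+2$;
- **(S)** $\mathbb E f(B_m)\le f(D)+\varepsilon$.

Here $\mathbb E f(B_m)$ is the expected loss of a uniformly random prediction. Condition (H) is vacuous for $D=\lfloor m/2\rfloor$, so $\Delta_f(\varepsilon)\le m/2$.

### 2.3 Computational Assumptions

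Numerical inputs are rational, and running times suppress factors polynomial in their bit length. A *family* is a sequence $(f_m)_{m\ge2}$ of counting losses whose tables can be computed in time polynomial in $m$.

We use the exponential time hypothesis [14] in the following randomized, almost-everywhere form.

**(ETH)** There is an $\eta>0$ such that no randomized algorithm with running time $O(2^{\eta N})$ decides 3-SAT, with success probability $2/3$, on all formulas with $N$ variables for infinitely many $N$.

This form is needed because a family may be hard only for a sparse set of values of $m$. By the sparsification lemma [14] and the standard linear-size reduction, ETH implies the same assertion for Max-Cut, the problem of computing the size of a maximum cut in a graph with $N$ vertices. All graphs below have at least one edge.

We say that Max-Cut *reduces to attaining regret $\varepsilon$* if, given $f$, $\varepsilon$ and a graph, one can do two things in polynomial time: sample from a certain distribution $p$, and compute the size of a maximum cut from any prediction of regret at most $\varepsilon$ for $p$. All propositions and corollaries below are unconditional.

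## 3 Analysis of Counting Losses

We first show that the risk minimizer of a concave loss is a Hamming risk minimizer for a reweighted distribution. We then count such minimizers, which leads to the algorithm for concave losses. Finally, we give the reductions and treat non-concave losses.

### 3.1 Risk Minimization

The first step is the usual linearization of a concave function, which also underlies the majorization method of [9]. Extend $f$ to $m+1$ so that it remains nondecreasing and concave, for example by $f(m+1)=f(m)$.

**Proposition 1.** *Let $f$ be a concave counting loss and $h$ a risk minimizer for $p$. Put*
$$d_y=d(y,h),\qquad a_y=p(y)\big(f(d_y+1)-f(d_y)\big),\qquad W=\sum_y a_y .$$
*If $W=0$, every prediction is optimal. Otherwise, the distribution $w(y)=a_y/W$ satisfies*
$$R_p(h')-R_p(h)\le W\big(\mathbb E_w d(Y,h')-\mathbb E_w d(Y,h)\big)\quad\text{for all }h'. \tag{2}$$
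*In particular, $w(Y_i=h_i)\ge1/2$ for every label $i$.*

*Proof.* If $W=0$, concavity and monotonicity give $f(d_y)=f(m)$ on the support of $p$. The minimal risk is then the largest value of $f$. Otherwise, (2) follows by averaging the inequality $f(d')\le f(d)+(f(d+1)-f(d))(d'-d)$. The left-hand side of (2) is nonnegative, so $h$ minimizes the Hamming risk under $w$. □

With the sampling idea used for consensus problems [15], this settles the case of a fixed regret.

**Corollary 1.** *For a concave counting loss and $k\ge3$, the label-wise majority of some $k$ vectors from the support of $p$, with repetitions allowed, has regret at most $4/\sqrt{k-2}$.*

*Proof.* We may assume $W>0$. Let $h'$ be the majority of $k$ draws from $w$. For a label $i$, put $\mu_i=w(Y_i\ne h_i)$ and $u=1-2\mu_i\ge0$. Changing $h_i$ increases $\mathbb E_w d(Y,h)$ by $u$. By Chernoff's bound, $h'_i\neq h_i$ has probability at most $(1-u^2)^{k/2}$. Since $1-u^2\le4\mu_i$, the expected increase is at most
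$$4\mu_i\,u\,e^{-(k-2)u^2/2}\le 4\mu_i/\sqrt{k-2}.$$
By concavity, $W\sum_i\mu_i=\sum_y a_yd_y\le\sum_y p(y)(f(d_y)-f(0))\le1$. Now take expectations in (2). □

Trying all $k$-tuples takes time exponential in $1/\varepsilon^2$. The real question for concave losses is thus when the dependence on $1/\varepsilon$ can be made polynomial.

### 3.2 Bound Analysis

The weights in Proposition 1 depend on the unknown minimizer, so we consider all weights at once. For a nonempty set $Z\subseteq\mathcal Y$, $\theta\in(0,1]$ and $s\ge0$, let $\mathcal C(Z,\theta,s)$ be the set of all $h\in\mathcal Y$ for which some distribution $w$ on $Z$ satisfies
$$w(Y_i=h_i)\ge\theta\ \text{ for all } i,\qquad \mathbb E_w\,d(Y,h)\le s. \tag{3}$$
The size of this set can be bounded independently of $m$. Marx [12] exploits a covering condition of this kind through Shearer's lemma. We use a supermartingale instead.

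**Proposition 2.** *We have*
$$|\mathcal C(Z,\theta,s)|\le\big(|Z|\,2^s\big)^{2/\theta}.$$
*The set can be listed in time $(|Z|\,2^s)^{2/\theta}\operatorname{poly}(|Z|,m)$.*

*Proof.* Write $\mathcal C$ for the set, which contains $Z$, and let $H$ be uniform on $\mathcal C$. For $h\in\mathcal C$, put
$$\pi_i(h)=\Pr(H_i=h_i\mid H_1=h_1,\dots,H_{i-1}=h_{i-1}).$$
Then $\sum_i\log(1/\pi_i(h))=\log|\mathcal C|$. For $z\in Z$, define
$$M_z(h)=2^{-d(z,h)}\prod_{i:\,h_i=z_i}\frac{1+1/\pi_i(h)}{2}.$$
This product has one factor per label, equal to $1/2$ when $h_i\ne z_i$. Suppose that $H_i=z_i$ has probability $\pi$ given the earlier labels. If $\pi>0$, the $i$-th factor of $M_z(H)$ has conditional expectation
$$\pi\cdot\frac{1+1/\pi}2+\frac{1-\pi}2=1.$$
If $\pi=0$, the factor is $1/2$. Hence $\mathbb E M_z(H)\le1$, and some $h\in\mathcal C$ satisfies $\sum_z M_z(h)\le|Z|$.

Fix this $h$. Since $(1+1/\pi)/2\ge\pi^{-1/2}$, every $z\in Z$ satisfies
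$$\log|Z|\ \ge\ \frac12\sum_{i:\,z_i=h_i}\log\frac1{\pi_i(h)}-d(z,h).$$
Averaging over $z$ with a distribution $w$ satisfying (3) gives $\log|Z|\ge\frac\theta2\log|\mathcal C|-s$, as required.

To list $\mathcal C$, let $\mathcal C_j$ be the corresponding set for the first $j$ labels. It obeys the same bound, and deleting the last label of a member of $\mathcal C_{j+1}$ gives a member of $\mathcal C_j$. We therefore obtain $\mathcal C_{j+1}$ by testing both extensions of every member of $\mathcal C_j$. Each test is the linear program (3). □

This already gives exact algorithms in two cases of practical interest.

**Corollary 2.** *Let $p$ be given by a table whose support $Z$ has $n$ elements.*

1. *If $|y|\le s$ for all $y\in Z$, then the list $\mathcal C(Z,\frac12,s)$, of size at most $(n2^s)^4$, contains a risk minimizer for every concave counting loss.*
2. *For $f(d)=1-\rho^d$ with fixed rational $\rho\in(0,1)$, a risk minimizer can be found in time polynomial in $n$ and $m$.*

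*Proof.* Take $h$ and $w$ from Proposition 1. The case $W=0$ is trivial.

(1) Since $h$ is a majority vector for $w$, we have $\mathbb E_w d(Y,h)\le\mathbb E_w|Y|\le s$.

(2) Extend $f$ by the same formula. Then $w(y)=p(y)\rho^{d_y}/G$, where $G=1-R_p(h)$. Comparing $h$ with the mode of $p$ gives $G\ge1/n$. By Jensen's inequality,
$$n\ge 1/G=\mathbb E_w\,\rho^{-d(Y,h)}\ge\rho^{-\mathbb E_w d(Y,h)}.$$
Thus $h\in\mathcal C(Z,\frac12,\lceil\log n/\log(1/\rho)\rceil)$, and Proposition 2 applies. □

In general, a loss also has a Hamming component, and the distance $\mathbb E_w d(Y,h)$ need not be small. To separate this component, let $\alpha+\beta d$ be the line that agrees with $f$ at $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$. Then $\beta\ge0$ and
$$f(d)=\alpha+\beta d-\sum_{t\le m/2}c(t)\,(t-d)_+-\sum_{t>m/2}c(t)\,(d-t)_+ . \tag{4}$$
Indeed, both sides have the same curvature and agree at two consecutive points.

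**Proposition 3.** *Let $p$ be given by a table with $n$ entries, and let $D\ge0$ be an integer. In time $2^{O(D)}\operatorname{poly}(n,m)$ one can construct a list that depends only on $p$ and $D$ and contains a risk minimizer for every nondecreasing concave $f:\{0,\dots,m\}\to\mathbb R$ with $c(t)=0$ whenever $\langle t\rangle>D$.*

*Proof.* Let $p_i=p(Y_i=1)$. After complementing and reordering labels, we may assume $p_1\le\dots\le p_m\le1/2$. Let $Z$ consist of the support of $p$ and its complements. Write $z^{(k)}$ for $z$ with its first $k$ labels set to zero, and put
$$Z^+=\{z^{(k)}:z\in Z,\ 0\le k\le m\}.$$
The list is $\{0\}\cup\mathcal C(Z^+,\frac16,2D)$. Since $|Z^+|\le2n(m+1)$, Proposition 2 gives the running time.

By (4) and $d(\bar y,h)=m-d(y,h)$, the risk equals a constant plus
$$\Phi(h)=\sum_i b_ih_i-G(h),\qquad G(h)=\sum_{z\in Z}g_z(d(z,h)).$$
Here $b_i=\beta(1-2p_i)$, so $b_1\ge\dots\ge b_m\ge0$. Each $g_z$ is a nonnegative combination of the functions $d\mapsto(t-d)_+$ with $t\le D$. It is therefore convex and nonincreasing, and it vanishes for $d\ge D$.

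Let $h$ minimize $\Phi$. If $G(h)=0$, then $\Phi(h)\ge0\ge\Phi(0)$, so $0$ is a minimizer too. Assume $G(h)>0$, and put
$$d_z=d(z,h),\qquad a_z=g_z(d_z)-g_z(d_z+1),\qquad W=\sum_z a_z.$$
Convexity gives $g_z(d_z)\le Da_z$, and hence $0<G(h)\le DW$. The distribution $w(z)=a_z/W$ is supported on vectors with $d_z<D$. Let $q_i=w(Y_i=h_i)$.

Flipping $h_i$ lowers the term $g_z$ by $a_z$ if $z_i=h_i$, and raises it by at least $a_z$ otherwise. Optimality of $h$ thus implies
$$(1-2h_i)\,b_i\ge W(1-2q_i).$$
Consequently, $q_i\ge1/4$ whenever $h_i=1$ or $b_i\le W/2$.

The labels with $b_i>W/2$ are the first $k$ labels, for some $k$. Suppose $h$ has $r$ ones among them. Setting these to zero lowers the linear term by at least $rW/2$ and lowers $G$ by at most $DW$. Hence $r\le2D$.

Choose $z$ in the support of $w$. Then $d(z^{(k)},h)\le r+D\le3D$. Let $w'$ be the mixture of $w$, with weight $2/3$, and the point mass at $z^{(k)}$, with weight $1/3$. If $i\le k$ and $h_i=0$, then $w'(Y_i=h_i)\ge1/3$. For every other label, $w'(Y_i=h_i)\ge\frac23q_i\ge\frac16$. Finally, $\mathbb E_{w'}d(Y,h)\le\frac23D+D\le2D$. So $h$ is in the list. □

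### 3.3 Complexity Analysis for Concave Losses

Curvature makes the labels interact, and we can use this interaction to encode a graph. For $2\le K\le m$, define the smoothed loss and its curvature by
$$\varphi(o)=\mathbb E f(o+B_{K-2}),\qquad \kappa(o)=\mathbb E\,c(o+1+B_{K-2}).$$
These are defined for $0\le o\le m-K+2$ and $0\le o\le m-K$, respectively, and $\kappa(o)=2\varphi(o+1)-\varphi(o)-\varphi(o+2)$.

Consider a graph with edge set $E$ on the vertices $1,\dots,K$. Draw a uniform edge $ij$, and then draw $z\in\{0,1\}^K$ uniformly subject to $z_i\ne z_j$. For $h\in\{0,1\}^K$, the labels $i$ and $j$ contribute exactly one mistake if $h_i=h_j$. Otherwise they contribute zero or two mistakes with equal probability. Therefore
$$\mathbb E f(o+d(z,h))=\varphi(o+1)-\frac{\kappa(o)}{2|E|}\operatorname{cut}(h), \tag{5}$$
where $\operatorname{cut}(h)$ counts the edges with $h_i\ne h_j$. If we impose $z_i=z_j$ instead, (5) holds with $|E|-\operatorname{cut}(h)$ in place of $\operatorname{cut}(h)$.

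The next result shows that the depth controls the cost from both sides, at polynomially related accuracies.

**Proposition 4.** *Let $f$ be a concave counting loss.*

1. *Regret $\varepsilon$ can be attained in time $2^{O(D)}\operatorname{poly}(m,1/\varepsilon)$, where $D=D_f(\varepsilon/m^2)$.*
2. *Max-Cut on graphs with at most $2D_f(\varepsilon)$ vertices reduces to attaining regret $\varepsilon/(2m^3)$.*

*Proof.* (1) Delete from (4) all terms with $\langle t\rangle>D$. There are fewer than $m$ of them, and each is at most $(\varepsilon/m^2)(m/2)$. The resulting function $\tilde f$ therefore satisfies $f\le\tilde f\le f+\varepsilon/2$. It is concave, and it is nondecreasing because its last slope is at least that of $f$. By Proposition 3, we can minimize the $\tilde f$-risk exactly for the empirical distribution from (1). The minimizer has empirical regret at most $\varepsilon/2$ for $f$.

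(2) Put $D=D_f(\varepsilon)$ and $K=2D$, and add isolated vertices so that the graph has $K$ vertices. Let the first $K$ labels be the vector $z$ from (5). Let the remaining $P=m-K$ labels all equal one independent fair coin.

Suppose a prediction makes $u$ mistakes on the first $K$ labels and has $k$ ones among the others. Averaged over the coin, its loss is
$$\tfrac12f(u+k)+\tfrac12f(u+P-k)\ \ge\ \tfrac12f(u)+\tfrac12f(u+P),$$
by concavity. We may thus set its last $P$ labels to zero without increasing the risk. By (5), the risk is then a constant minus
$$\frac{\kappa(0)+\kappa(P)}{4|E|}\operatorname{cut}(h).$$
The most probable value of $B_{K-2}$ is $D-1$. Since $c\ge0$, we get
$$\kappa(0)+\kappa(P)\ge\frac{c(D)+c(m-D)}{K-1}>\frac\varepsilon m.$$
As $|E|\le m^2/2$, every cut that is not maximum has regret greater than $\varepsilon/(2m^3)$. □

We can now state the first main result.

**Theorem 1.** *Assume ETH, and let $(f_m)$ be a family of concave counting losses with curvatures $c_m$. The following are equivalent.*

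1. *Regret $\varepsilon$ can be attained in time polynomial in $m$ and $1/\varepsilon$.*
2. *There is a constant $C$ such that $D_{f_m}(\varepsilon)\le C\log(m/\varepsilon)$ for all $m$ and $\varepsilon$.*
3. *There is a constant $C>0$ such that $c_m(t)\le m^C2^{-\langle t\rangle/C}$ for all $m$ and $t$.*

*Only the implication from 1 to the other two statements uses ETH.*

*Proof.* Statement 3 gives $D_{f_m}(\varepsilon)\le C\log(m^C/\varepsilon)$, and hence statement 2. Conversely, if $c_m(t)>0$, apply statement 2 with $\varepsilon=c_m(t)/2$. This gives $c_m(t)\le2m\,2^{-\langle t\rangle/C}$, and hence statement 3. Statement 2 implies statement 1 by Proposition 4.

Suppose statement 1 holds and statement 2 fails. Fix a large constant $C$. The ratio $D_{f_m}(\varepsilon)/\log(m/\varepsilon)$ is unbounded, and it remains so when $\varepsilon$ is rounded down to a power of $1/2$. Thus, for infinitely many $N$, there is such a pair $(m,\varepsilon)$ with
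$$D_{f_m}(\varepsilon)\ge N,\qquad \log(m/\varepsilon)\le N/C.$$
Given a graph with $N$ vertices, search exhaustively for such a pair, and give up if there is none. Otherwise, apply the reduction of Proposition 4 and the assumed algorithm. The total time is $2^{O(N/C)}\operatorname{poly}(N)$, where the implied constant does not depend on $C$. For large $C$, this contradicts ETH. □

### 3.4 Complexity Analysis for Arbitrary Counting Losses

Concavity is essential for the running time in Proposition 4. This is shown by the loss that forgives the first $k$ mistakes, whose depth is at most $k$ at every accuracy.

**Proposition 5.** *Let $1\le k\le m/2$ and $f(d)=(d-k)_+/m$. Deciding whether a graph with $m$ vertices has an independent set of size $k$ reduces, in polynomial time, to attaining regret $1/(12m^4)$.*

*Proof.* Identify label vectors with vertex sets. Give weight $1$ to each edge and weight $2(m-\deg v)$ to each singleton $\{v\}$. Give weight $A=3m^3$ to the full set and weight $2A$ to the empty set. Let $p$ be proportional to these weights. They are integers with sum at most $11m^3$, so regret at most $1/(12m^4)$ implies optimality.

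Consider the weighted sum of $(d(y,h)-k)_+$. The full and the empty set contribute
$$A(m-|h|-k)_++2A(|h|-k)_+ .$$
This is smaller at $|h|=k$ than at any other size by at least $A$. The remaining vectors contribute less than $A$ in total. So every optimal $h$ has size $k$.

For such an $h$, an edge $uv$ contributes $2(1-h_u)(1-h_v)$, and a singleton contributes $2(m-\deg v)(1-h_v)$. The sum is a constant plus twice the number of edges inside $h$. □

Under ETH, this graph problem cannot be solved in time $2^{O(k)}\operatorname{poly}(m)$ [16]. For general losses we therefore allow time $m^{O(D)}$.

We use the following fact twice. If a sequence $u_0,\dots,u_J$ has second differences at most $\delta$ in absolute value, then it is within $\delta J^2/8$ of the line through its end points. This follows by comparing the deviation with $\pm\delta j(J-j)/2$.

**Proposition 6.** *For every counting loss $f$, regret $\varepsilon$ can be attained in time $m^{O(D)}\operatorname{poly}(m,1/\varepsilon)$, where $D=\Delta_f(\varepsilon/m^2)$.*

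*Proof.* We work with the empirical distribution $\hat p$ from (1). Let $\mathcal N$ be the set of predictions within distance $D$ of a support point or of its complement. Then $|\mathcal N|\le2n(m+1)^D$. We return the best among the members of $\mathcal N$ and the further candidates described below.

Suppose (S) holds. Every $h\notin\mathcal N$ has risk at least $f(D)\ge\mathbb E f(B_m)-\varepsilon/m^2$. The method of conditional expectations finds a prediction of risk at most $\mathbb E f(B_m)$. With this candidate, the empirical regret is at most $\varepsilon/m^2\le\varepsilon/2$.

Suppose (H) holds. On each parity class of $\{D,\dots,m-D\}$, the function $f$ is within $\varepsilon/32$ of an affine function. For $h\notin\mathcal N$, all distances to support points lie in this interval, and $d(y,h)\equiv|y|+|h|\pmod2$. Hence, for each parity of $|h|$, the risk outside $\mathcal N$ is within $\varepsilon/32$ of an explicit affine function of $h$.

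Classify each $h\notin\mathcal N$ by its shortest prefix that is not a prefix of a member of $\mathcal N$. This partitions $\mathcal Y\setminus\mathcal N$ into at most $m|\mathcal N|$ subcubes. On each subcube, and for each parity that occurs in it, minimize the affine function: set every free label optimally, and flip a cheapest one if the parity is wrong. With these candidates, the empirical regret is at most $\varepsilon/16$. □

The converse is harder than in the concave case, because positive and negative curvature can cancel in $\kappa$. The proof turns such cancellation to its advantage. If the smoothed loss is nearly affine, it provides a background of nearly constant risk against which negative weights can be simulated. Complementary pairs of vectors are used to balance distances, as in [8].

**Proposition 7.** *Let $f$ be a counting loss, let $N\ge2$, and suppose that*
$$\Delta_f(\varepsilon)>64N^3\log(1/\varepsilon).$$
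*Then Max-Cut on graphs with $N$ vertices reduces to attaining regret $\varepsilon^2/m^9$.*

*Proof.* Put $K=4N$ and $D=\lfloor K^3\log(1/\varepsilon)\rfloor$. Both (H) and (S) fail for $D$, and $K\le D<m/2$. The graph has $|E|\le K^2/32$ edges.

*Step 1: Fixing all but $K$ labels.* Let $\mathcal F=\{h:h_i=0\text{ for all }i>K\}$, which we identify with $\{0,1\}^K$. Since (S) fails and $f(D)\ge\mathbb E f(B_D)$, we have $\mathbb E f(B_m)-\mathbb E f(B_D)>\varepsilon$. By telescoping, some $M\in\{D,\dots,m-1\}$ satisfies
$$\mathbb E f(B_M+1)-\mathbb E f(B_M)=2\big(\mathbb E f(B_{M+1})-\mathbb E f(B_M)\big)>2\varepsilon/m.$$
Define $p_0$ as follows. Choose a uniformly random set of $M$ labels that contains the first $K$. Give these labels independent fair values, and set the others to zero.

Every $h\in\mathcal F$ has risk $\mathbb E f(B_M)$ under $p_0$. If $h_i=1$ for some $i>K$, then label $i$ lies outside the chosen set with probability at least $1/m$. The risk of such an $h$ is thus larger by at least $2\lambda$, where $\lambda=\varepsilon/m^2\le1/4$.

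For a distribution $q$ to be specified, let $p=(1-\lambda)p_0+\lambda q$. Every $h\notin\mathcal F$ has regret at least $2\lambda(1-\lambda)-\lambda\ge\lambda/2$ for $p$. Hence a prediction $h$ of regret at most $\varepsilon^2/m^9$ satisfies
$$h\in\mathcal F,\qquad R_q(h)\le\min_{h'\in\mathcal F}R_q(h')+\varepsilon/K^7. \tag{6}$$
For $z\in\{0,1\}^K$ and $0\le o\le m-K$, let $(z;o)$ be the label vector consisting of $z$, then $o$ ones, and then zeros. Its distance from $h\in\mathcal F$ is $o+d(z,h)$.

*Step 2: The case without cancellation.* Put $\delta=\varepsilon/(2K^5)$, and suppose $|\kappa(o)|\ge\delta$ for some $o$. Add isolated vertices to the graph and let $q$ be the law of $(z;o)$, with $z$ drawn as in (5). We impose $z_i\ne z_j$ if $\kappa(o)>0$, and $z_i=z_j$ otherwise. On $\mathcal F$, each additional cut edge lowers $R_q$ by at least $\delta/(2|E|)\ge8\varepsilon/K^7$. By (6), $h$ is a maximum cut.

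From now on, assume $|\kappa(o)|<\delta$ for all $o$.

*Step 3: Choosing a location.* Since (H) fails, some $t$ has $\langle t\rangle>K^3\log(1/\varepsilon)$ and $|\bar c(t)|>\varepsilon$. As long as some $t'$ with $|t'-t|\le K/2$ has $|\bar c(t')|>(1+K^{-2})|\bar c(t)|$, replace $t$ by $t'$. We have $|\bar c|\le1$ and $(1+K^{-2})^{K^2}\ge2$, so there are at most $K^2\log(1/\varepsilon)$ replacements. Throughout, $\langle t\rangle\ge K^3/2\ge2K$. The final $t$ satisfies
$$|\bar c(t)|>\varepsilon,\qquad |\bar c(t')|\le(1+K^{-2})\,|\bar c(t)|\quad\text{for }|t'-t|\le K/2. \tag{7}$$

*Step 4: A signed combination.* Name the first $K$ labels $(v,j,\sigma)$, where $v$ is one of the $N$ vertices, $j\in\{1,2\}$ and $\sigma\in\{+1,-1\}$. For $h\in\mathcal F$, define $x,x'\in\{-1,0,1\}^N$ by
$$x_v=h_{(v,1,+1)}-h_{(v,1,-1)},\qquad x'_v=h_{(v,2,+1)}-h_{(v,2,-1)}.$$
Let $Q$ be the Laplacian matrix of the graph, so that $\sum_{u,v}|Q_{uv}|=4|E|$. Draw $(u,v)$ with probability $|Q_{uv}|/(4|E|)$, and draw independent uniform signs $\sigma,\sigma'$. Let $z$ have ones exactly at $(u,1,\sigma)$ and $(v,2,\sigma')$, and put $\tau=\sigma\sigma'\operatorname{sgn}Q_{uv}$. With $o=t-K/2$, we claim that
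$$\mathbb E\big[\tau f(o+d(z,h))\big]=-\frac{\bar c(o+|h|)}{16|E|}\;x^\top Qx'. \tag{8}$$
To see this, fix $u$ and $v$. If $x_u=0$ or $x'_v=0$, then $d(z,h)$ does not depend on one of the signs, and the average over the signs is zero. Otherwise, $d(z,h)=|h|-\sigma x_u-\sigma'x'_v$. The average of $\sigma\sigma'f(o+d(z,h))$ is then $-x_ux'_v\,\bar c(o+|h|)/4$. Averaging over $(u,v)$ gives (8).

*Step 5: Removing the signs.* Put $b=K/2-1$ and $o_0=o-b$. Draw $z$ as in Step 4 and, independently, $B=B_{K-2}$. The distribution $q$ performs one of the following, each with probability $1/2$:

- output $(\bar z;o_0+B)$;
- reverse the sign $\sigma$ if $B=b$ and $\tau=-1$, and output $(z;o_0+B)$ for the resulting $z$.

The offsets lie between $t-K+1$ and $t-1$, and are therefore admissible. The reversal multiplies the law of $(u,v,\sigma,\sigma',B)$ by $1+\tau$ on the event $B=b$, and leaves it unchanged elsewhere. By (8), every $h\in\mathcal F$ satisfies
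$$R_q(h)=\tfrac12\,\mathbb E\big[\varphi(o_0+d(z,h))+\varphi(o_0+K-d(z,h))\big]-a\,\bar c(o+|h|)\,x^\top Qx', \tag{9}$$
where $z$ has its law from Step 4 and $a=\Pr(B=b)/(32|E|)\ge K^{-3}$.

On $\{o_0,\dots,o_0+K\}$, the second differences of $\varphi$ are less than $\delta$ in absolute value. Thus $\varphi$ is within $\delta K^2/8=\varepsilon/(16K^3)$ of an affine function there. The first term of (9) is therefore within $\varepsilon/(16K^3)$ of a constant independent of $h$.

*Step 6: Reading off the cut.* Let $V^*$ be four times the size of a maximum cut, which is the maximum of $x^\top Qx$ over $\{-1,1\}^N$. Since $Q$ is positive semidefinite, convexity and the Cauchy–Schwarz inequality give
$$|x^\top Qx'|\le V^*\le K^2/8\qquad\text{for all }x,x'\in[-1,1]^N.$$
Choose $x$ to be a maximum cut and $x'=\operatorname{sgn}(\bar c(t))\,x$. The corresponding prediction has $K/2$ ones, so the last term of (9) equals $-a|\bar c(t)|V^*$.

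Now let $h$ satisfy (6), and put $V=|x^\top Qx'|$ for its vectors $x,x'$. By (7) and (9),
$$a|\bar c(t)|(1+K^{-2})V\ \ge\ a|\bar c(t)|V^*-\frac{\varepsilon}{8K^3}-\frac{\varepsilon}{K^7}.$$
Divide by $a|\bar c(t)|>\varepsilon/K^3$ and use $V\le K^2/8$. This gives $V\ge V^*-\frac14-K^{-4}>V^*-1$. Both $V$ and $V^*$ are integers, and $V\le V^*$. Hence $V/4$ is the size of a maximum cut.

All choices made above can be computed from the table of $f$ in polynomial time. □

Together, the last two propositions give the second main result.

**Theorem 2.** *Assume ETH, and let $(f_m)$ be any family of counting losses. Regret $\varepsilon$ can be attained in time $2^{(\log(m/\varepsilon))^{O(1)}}$ if and only if there is a constant $C$ such that*
$$\Delta_{f_m}(\varepsilon)\le(\log(m/\varepsilon))^C\quad\text{for all }m\text{ and }\varepsilon.$$
*The "if" part does not use ETH.*

*Proof.* Sufficiency follows from Proposition 6.

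Suppose the condition fails, but regret $\varepsilon$ can be attained in time $2^{(\log(m/\varepsilon))^a}$ for some $a\ge1$. Write $L=\log(m/\varepsilon)\ge2$. For arbitrarily large $C$ there are pairs $(m,\varepsilon)$ with $\Delta_{f_m}(\varepsilon)>L^C$. As before, we may take $\varepsilon$ to be a power of $1/2$. Setting $N=\lfloor L^{(C-7)/3}\rfloor$ and using $64\le L^6$, we obtain infinitely many $N$ for which there is such a pair with
$$\Delta_{f_m}(\varepsilon)>64N^3\log(1/\varepsilon),\qquad L\le N^{1/(2a)}.$$
Given a graph with $N$ vertices, search for such a pair and give up if there is none. Otherwise, apply Proposition 7 and the assumed algorithm. This solves Max-Cut for infinitely many $N$ in time $2^{O(\sqrt N)}$, contradicting ETH. □

### 3.5 Summary and Implications

The results can be summarized as follows, with ETH assumed for the negative parts.

- A concave family is tractable in polynomial time exactly when its curvature above $\varepsilon$ is confined to within $O(\log(m/\varepsilon))$ mistakes of an exact match or of a complete mismatch. Elsewhere it must be close to a rescaled and shifted Hamming loss.
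- An arbitrary family of counting losses is tractable in quasi-polynomial time exactly when its effective depth is polylogarithmic.
- Concavity matters even at small depth. Capping the loss at $k$ mistakes costs $2^{O(k)}$ times a polynomial. Forgiving $k$ mistakes is as hard as finding an independent set of size $k$.

They have two consequences for the design of MLC methods.

- An accurate model of the joint distribution does not make a method adaptable to every loss. The reductions use distributions that are known exactly and are easy to sample. They also apply to surrogate methods, once training and decoding time are both counted.
- For concave losses of small depth, the expensive part of inference can be shared. Their risk minimizers differ, but Proposition 3 places a minimizer for each of them in one list.

## 4 Case Studies

Both criteria can be checked directly from the values of $f$. Table 1 lists several families, in which $k=k(m)$ is an efficiently computable integer. A loss of the exponential form appears in [4], and the binomial and polynomial families were proposed in [3].

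**Table 1.** Complexity of attaining regret $\varepsilon$. Negative statements assume ETH.

| loss | $f(d)$ | running time |
|---|---|---|
| Hamming | $d/m$ | polynomial |
| subset 0/1 | $\min(d,1)$ | polynomial |
| exponential, fixed rational $\rho\in(0,1)$ | $1-\rho^d$ | polynomial |
| truncated, $1\le k\le m/2$ | $\min(d,k)/k$ | polynomial iff $k=O(\log m)$ |
| binomial, $1\le k\le m$ | $1-\binom{m-d}{k}/\binom mk$ | polynomial iff (10) holds |
| polynomial, $1\le k\le m$ | $1-(1-d/m)^k$ | polynomial iff (10) holds |
| threshold, $0\le k<m/2$ | $1$ if $d>k$, else $0$ | quasi-polynomial iff $k$ is polylogarithmic in $m$ |

For the truncated loss, the only nonzero curvature is $c(k)=1/k$, and Theorem 1 gives the entry.

For the threshold loss, (S) holds with $D=k+1$ at every accuracy. At accuracy $1/4$, condition (S) fails for $D\le k$ because $\mathbb E f(B_m)\ge1/2$, and (H) fails for $D\le k-2$ because $\bar c(k)=-1$. Theorem 2 then gives the entry.

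The binomial loss is the expected subset 0/1 loss on a random set of $k$ labels. It equals the Hamming loss for $k=1$ and the subset 0/1 loss for $k=m$. The polynomial loss is its counterpart with labels drawn with replacement. For both families, polynomial time is possible if and only if
$$\text{there is a }\gamma>0\text{ such that, for every }m,\quad k(m)=1\ \text{ or }\ k(m)\ge\gamma m. \tag{10}$$

For sufficiency, the curvature vanishes when $k=1$, and in general
$$c(t)\le1-f(t-1)\le e^{-k(t-1)/m}.$$
So (10) implies statement 3 of Theorem 1.

For necessity, let $2\le k\le m/4$ and $t=\lfloor m/2\rfloor$. The binomial loss has
$$c(t)=\frac{\binom{m-t-1}{k-2}}{\binom mk}=\frac{k(k-1)}{m(m-1)}\prod_{j=0}^{k-3}\frac{m-t-1-j}{m-2-j}\ \ge\ \frac{4^{-k}}{m^2}.$$
The polynomial loss has $c(t)=k(k-1)\xi^{k-2}/m^2$ for some $\xi\ge1/4$, by the mean value theorem, and so obeys the same bound. If (10) fails, then $2\le k=o(m)$ along a subsequence. There $c(\lfloor m/2\rfloor)\ge2^{-o(m)}$, which violates statement 3.

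These two families show that the amount of label dependence a loss involves says little about its computational cost. For $k=2$, the risk is determined by the pairwise marginals, yet minimization is intractable. For $k=\lceil m/2\rceil$, it involves marginals of very high order, yet minimization takes polynomial time.

## 5 Conclusions

We have studied the final step of probabilistic MLC methods, in which a label distribution is turned into a prediction for a given loss. For efficiently computable counting losses, and under the stated form of ETH, we have characterized polynomial time in the concave case and quasi-polynomial time in general. The Hamming and the subset 0/1 loss illustrate the two mechanisms that make this step feasible, and interpolating between them does not in general preserve feasibility.

The analysis has limits. The lower bounds concern a regret that shrinks with $m$. For concave losses this is unavoidable by Corollary 1, while for non-concave losses we have not classified the case of a fixed regret. For non-concave losses, we also have not located the boundary between polynomial and quasi-polynomial time. The polynomial in Proposition 3 has a high degree, so a practical method will need further work. Finally, losses that treat false positives and false negatives differently lie outside the class considered here.
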